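# How Much Can Proxies Improve the Sample Complexity of Preference Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many expert comparisons are needed to align a language model when cheap but biased proxy comparisons are also available. Zhu et al. (2025) gave conditions under which the true policy is a $D$-dimensional Lipschitz adaptation of the proxy policy. They showed that $\tilde O(\epsilon^{-(D+2)})$ expert comparisons suffice once the proxy is known exactly, with a prefactor superexponential in $D$. We determine the worst-case rates in their model, up to constants independent of the dimension. For $D\ge3$, uniform generalisation takes $\Theta(\epsilon^{-D})$ comparisons, and so does their learning procedure. An optimal learner needs only $\Theta(\epsilon^{-(D+2)/2})$. At fixed accuracy, the dependence on $D$ is polynomial for every latent $\ell_p$ norm with $p>1$. We then show that their conditions alone guarantee no benefit from any finite amount of proxy data. Finally, we give conditions under which an estimated proxy does help, and a procedure that uses it at the minimax rate.

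## 1 Introduction

Large Language Models (LLMs) are commonly aligned using pairwise preferences. The raters who are easiest to recruit are seldom those whose judgement we want to reproduce. Fitting their preferences can therefore lower the true reward, which is a form of *reward hacking* (Skalse et al., 2022).

Consider feedback on student essays. An experienced teacher can compare a few candidate comments, while trainees can compare very many. The trainees may recognise which essays have similar problems, and know the comments a teacher might make, yet attach the wrong comment to a problem. The teacher's time is then best spent correcting that assignment.

Zhu et al. (2025) formalised this situation. Under four conditions, the true policy is obtained by inserting an $L$-Lipschitz *adapter* on a $D$-simplex between the proxy's encoder and its $B$-Lipschitz decoder. If encoder and decoder are known, their Theorem 5 shows that on the order of

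$$
\frac{D}{\epsilon^2}\Big(\frac{96BL\sqrt D}{\epsilon}\Big)^{D}\log\frac{96B\sqrt D}{\epsilon}\tag{1}
$$

true comparisons give uniform generalisation error $\epsilon$ at fixed confidence. Their Theorem 6 gives a similar bound without a proxy, in terms of the prompt embedding dimension $D'$. Both are upper bounds, and neither accounts for error in learning the proxy. This leaves the question: *how many true comparisons are necessary, and how well must the proxy be learned?*

Our contributions are:

- We replace (1) by a bound that is sharp simultaneously in the sample size, dimension, norm and adapter Lipschitz constant. We show that the procedure of Zhu et al. has exactly this worst-case error (Theorem 3).
- We find the minimax rate for learning the true policy. It halves the exponent of $1/\epsilon$ in (1) (Theorem 4).
- We prove matching bounds without a proxy, which establishes a separation. The same lower bound holds with any finite proxy dataset (Theorem 5).
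- We give conditions that tolerate an estimated proxy, and find the minimax rate under them (Theorems 2 and 6).

## 2 Preliminaries

The prompts $\mathcal X$ and completions $\mathcal Y$ are countable sets. A policy $\pi$ maps a prompt $x$ to a distribution $\pi(x)=\pi(\cdot\mid x)\in\mathcal P_{\mathcal Y}$. The prompt distribution $p_{\mathcal X}$ and the reference policy $\pi_{\rm ref}$ have full support.

**Implicit rewards.** Fix $\beta,C>0$. Let $r_\pi=\beta\log(\pi/\pi_{\rm ref})$ and $\mathring\Pi=\{\pi:\|r_\pi\|_\infty\le C\}$. The true policy $\pi^\dagger$, the proxy policy $\tilde\pi$ and the output of every learner lie in $\mathring\Pi$. The true policy maximises the regularised value

$$V(\pi)=\mathbb E_{x,\,y\sim\pi(x)}\,r_{\pi^\dagger}(x,y)-\beta\,\mathbb E_x\mathrm{KL}(\pi(x)\,\|\,\pi_{\rm ref}(x)).$$

**True and proxy comparisons.** A comparison from $\pi$ is a tuple $Z=(x,y_1,y_2,\xi)$. Here $x\sim p_{\mathcal X}$, the completions are independent draws from $\pi_{\rm ref}(x)$, and the label $\xi\in\{\pm1\}$ follows the Bradley–Terry model

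$$P(\xi\mid x,y_1,y_2)=\sigma(\xi u_\pi),\qquad u_\pi=r_\pi(x,y_1)-r_\pi(x,y_2),$$

where $\sigma$ is the logistic function. We observe $n$ comparisons from $\pi^\dagger$ and, where stated, $\tilde n$ from $\tilde\pi$, all independent.

**Measures of error.** The loss of direct preference optimisation (DPO; Rafailov et al., 2023) is $\ell_\pi=-\log\sigma(\xi u_\pi)$. Write $R$ and $\hat R_n$ for its population and empirical means on true comparisons. The excess risk is $\mathcal E(\pi)=R(\pi)-R(\pi^\dagger)$. We also use the Hellinger distances

$$h(q,q')=\|\sqrt q-\sqrt{q'}\|_2,\qquad H^2(\pi,\pi')=\mathbb E_x\,h^2(\pi(x),\pi'(x)).$$

The symbols $\lesssim,\gtrsim,\asymp$ hide factors that depend **only on $C$, $\beta$ and the decoder constant $B$**. Any further dependence is shown by a subscript.

**Lemma 1 (Equivalent errors).** *For $\pi,\pi^\dagger\in\mathring\Pi$,*

$$\mathcal E(\pi)\asymp\mathbb E(u_\pi-u_{\pi^\dagger})^2\asymp H^2(\pi,\pi^\dagger)\asymp V(\pi^\dagger)-V(\pi).$$

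*Proof.* See Appendix A.

Every excess risk rate below is therefore also a rate for the regularised value.

## 3 Conditions for Proxy Feedback

Give the simplex $\Delta^D\subset\mathbb R^{D+1}$ the $\ell_p$ metric, $1\le p\le\infty$. On $\mathcal P_{\mathcal Y}$, let $d(q,q')=\beta\|\log(q/q')\|_\infty$. We first recall the conditions of Zhu et al., absorbing their linear layer into the decoder.

**Condition 1 (Shared level sets).** The maps $\pi^\dagger$ and $\tilde\pi$ induce the same partition of $\mathcal X$.

**Condition 2 (Image inclusion).** $\pi^\dagger(\mathcal X)\subseteq\tilde\pi(\mathcal X)$.

**Condition 3 (Finite-dimensional encoding).** $\tilde\pi=\Phi\circ\tau$ for an encoder $\tau:\mathcal X\to\Delta^D$ and a bi-Lipschitz decoder $\Phi:\Delta^D\to(\mathcal P_{\mathcal Y},d)$.

**Condition 4 (Lipschitz correction).** The map $\tilde\pi(x)\mapsto\pi^\dagger(x)$ is Lipschitz for $d$.

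Theorem 5 will show that these do not suffice when the proxy must be estimated. The metric $d$ can separate two distributions through completions that are almost never sampled. For an estimated proxy we use the following three conditions *instead*.

**Condition 5 (Observable correction).** $h(\pi^\dagger(x),\pi^\dagger(x'))\le L\,h(\tilde\pi(x),\tilde\pi(x'))$ for all $x,x'$.

In the running example, if the teacher treats two essays differently, the trainees must treat them detectably differently.

**Condition 6 (Image coverage).** For some $\kappa\ge1$ and every $q\in\mathcal P_{\mathcal Y}$,
$$p_{\mathcal X}\{x:\pi^\dagger(x)=q\}\le\kappa\,p_{\mathcal X}\{x:\tilde\pi(x)=q\}.$$

This is a quantitative form of Condition 2. Feedback that the teacher gives often must not be too rare among trainees.

**Condition 7 (Small image).** For some $A\ge4$ and all $0<\delta\le1$, at most $(A/\delta)^D$ Hellinger balls of radius $\delta$ are needed to cover $\tilde\pi(\mathcal X)$.

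Since $h\le d/(2\beta)$, Condition 3 implies Condition 7 for some $A$. The new conditions require neither a decoder nor an injective correction.

## 4 Adapting $\tilde\pi$ to $\pi^\dagger$

### 4.1 Adapting a known proxy

Under Conditions 1–4, Theorem 3 of Zhu et al. states that $\pi^\dagger=\Phi\circ g^\dagger\circ\tau$ for some Lipschitz $g^\dagger:\Delta^D\to\Delta^D$. Let $B$ and $L$ bound the Lipschitz constants of $\Phi$ and $g^\dagger$. In their notation these are $L_\phi\|\tilde\Theta\|_p$ and $L_{\bar\pi}$. A Lipschitz bound can always be enlarged, and **we take $L\ge3$ throughout**. Their hypothesis class is

$$\Pi=\{\Phi\circ g\circ\tau:\ g:\Delta^D\to\Delta^D\text{ is }L\text{-Lipschitz}\}\cap\mathring\Pi .$$

Their second stage returns a minimiser $\hat\pi_{\rm ERM}$ of $\hat R_n$ over $\Pi$. A minimiser exists by the Arzelà–Ascoli theorem, and we allow any tie-breaking rule. We will obtain a better rate by minimising over a finite net of $\Pi$.

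### 4.2 Adapting an estimated proxy

When the proxy is unknown, we cluster its estimated outputs and learn to relabel the clusters.

**Stage 1.** Fit a policy $\pi_0$ to the proxy data by any method. For an integer $m\ge1$, let $\bar\pi_m$ be a policy with at most $m$ distinct values that minimises $H(\bar\pi_m,\pi_0)$ to within a factor of two. This is $m$-means clustering under $p_{\mathcal X}$, and it uses no labels. Fix $m$ and $m'$. The *cells* are the level sets of $\bar\pi_m$, and the *codebook* $Q$ is the image of $\bar\pi_{m'}$.

**Stage 2.** A *relabelling* assigns a codeword $q\in Q$ to each cell. At a prompt $x$ in that cell, it outputs an $h$-nearest point to $q$ in the compact set $\{q':d(q',\pi_{\rm ref}(x))\le C\}$. Return the relabelling $\hat\pi$ that minimises $\hat R_n$. The problem separates over cells, so it takes at most $nm'$ loss evaluations.

**Theorem 2 (Relabelling).** *Under Conditions 5 and 6, conditionally on Stage 1,*

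$$\mathbb E\,\mathcal E(\hat\pi)\lesssim L^2H^2(\bar\pi_m,\tilde\pi)+\kappa H^2(\bar\pi_{m'},\tilde\pi)+\frac{m\log(2m')}{n}.$$

*Proof.* See Appendix A.

## 5 Convergence Rates Analysis

### 5.1 Rates and instance classes

Put $\alpha=1-1/p$. For $t\ge1$, define

$$k(t)=\min\{D,\log(et)\},\qquad \psi_D(t)=\min\Big\{1,\frac{\log(eD/k(t))}{k(t)}\Big\}^{\alpha}.$$

The factor $\psi_D(t)$ decreases from $1$ to $D^{-\alpha}$ as $t$ grows. Our two rates are

$$\mathsf U_D(n)=\min\{1,\ L\,\psi_D(n)\,n^{-1/D}\},\qquad
\mathsf M_D(n)=\min\Big\{1,\ \psi_D(nL^2)^2\Big(\frac{L^D}{n}\Big)^{\frac2{D+2}}\Big\}.$$

**Definition 1 (Instance classes).** In each class, the learner knows $\mathcal X,\mathcal Y,p_{\mathcal X},\pi_{\rm ref}$ and the parameters of the class.

- $\mathfrak I_D$ contains all instances of Section 4.1 with the given $B,C,\beta,p,L$. The learner also knows $\Phi$ and $\tau$.
- $\mathfrak I_{D,D'}$, for $D'\ge D$, contains instances of $\mathfrak I_D$ with a prompt embedding $\mathcal X\to\Delta^{D'}$. Both $\tau$ and $g^\dagger\circ\tau$ must factor through this embedding by $L$-Lipschitz maps $\Delta^{D'}\to\Delta^D$. The learner knows $\Phi$ and the embedding, but receives $\tilde n$ proxy comparisons in place of $\tau$.
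- $\mathfrak J_\eta$ contains instances satisfying Conditions 5–7, together with a policy $\pi_0$ such that $H(\pi_0,\tilde\pi)\le\eta$. The learner's only information about the proxy is $\pi_0$.

### 5.2 Learning with a known proxy

**Theorem 3 (Sharp generalisation bound).** *For all $D\ge3$ and $n\ge1$,*

$$\sup_{\mathfrak I_D}\mathbb E\sup_{\pi\in\Pi}|R(\pi)-\hat R_n(\pi)|\ \asymp\ \sup_{\mathfrak I_D}\mathbb E\,\mathcal E(\hat\pi_{\rm ERM})\ \asymp\ \mathsf U_D(n).$$

*Moreover, there is an absolute constant $K$ such that, for $\epsilon>0$ and $0<\omega<1$, we have $P(\sup_\Pi|R-\hat R_n|\ge\epsilon)\le\omega$ whenever*

$$n\ge\min\Big\{\Big(2e+\frac{KBL}{D^{\alpha}\epsilon}\Big)^{D},\ (D+1)^{\lceil(KBL/\epsilon)^{1/\alpha}\rceil}\Big\}+\frac{16C^2}{\epsilon^2}\log\frac e\omega.\tag{2}$$

*The second entry of the minimum is omitted when $p=1$.*

*Proof.* See Appendix D.

**Theorem 4 (Minimax rate with a known proxy).** *For all $D,n\ge1$,*

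$$\inf_{\hat\pi}\sup_{\mathfrak I_D}\mathbb E\,\mathcal E(\hat\pi)\asymp\mathsf M_D(n).$$

*DPO over a finite net of $\Pi$ attains this rate.*

*Proof.* See Appendix E.

### 5.3 Learning without a known proxy

**Theorem 5 (No proxy, or finitely many proxy comparisons).** *For all $D'\ge D\ge1$, all $n\ge1$ and every finite $\tilde n\ge0$,*

$$\inf_{\hat\pi}\sup_{\mathfrak I_{D,D'}}\mathbb E\,\mathcal E(\hat\pi)\asymp\mathsf M_{D'}(n).$$

*Proof.* See Appendix E.

**Theorem 6 (Minimax rate with an estimated proxy).** *For all $D\ge1$, $\eta\ge0$ and $n\ge\max\{\kappa,L^{2D}\}$,*

$$\inf_{\hat\pi}\sup_{\mathfrak J_\eta}\mathbb E\,\mathcal E(\hat\pi)\asymp_{A,D}\min\Big\{1,\ \Big(\frac{L^D\log n}{n}\Big)^{\frac2{D+2}}+(L^2+\kappa)\,\eta^2\Big\}.$$

*The procedure of Section 4.2 attains this rate without knowing $\eta$ or $\kappa$.*

*Proof.* See Appendix F.

For example, suppose Stage 1 runs DPO over a finite class $\mathcal F\subset\mathring\Pi$, such as a net of an architecture. Applying Lemma 7 of Appendix A to the proxy data gives the end-to-end guarantee

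$$\mathbb E\,\mathcal E(\hat\pi)\lesssim_{A,D}\Big(\frac{L^D\log n}{n}\Big)^{\frac2{D+2}}+(L^2+\kappa)\Big(\min_{\pi\in\mathcal F}H^2(\pi,\tilde\pi)+\frac{\log(2|\mathcal F|)}{\tilde n}\Big).$$

**Discussion.** With the other parameters fixed, the numbers of true comparisons needed for error $\epsilon$ are as follows.

| Task | From Zhu et al. | This paper |
|---|---|---|
| Uniform generalisation, $D\ge3$ | $\tilde O(\epsilon^{-(D+2)})$ | $\Theta(\epsilon^{-D})$ |
| Excess risk of $\hat\pi_{\rm ERM}$, $D\ge3$ | $\tilde O(\epsilon^{-(D+2)})$ | $\Theta(\epsilon^{-D})$ |
| Excess risk of the best learner | $\tilde O(\epsilon^{-(D+2)})$ | $\Theta(\epsilon^{-(D+2)/2})$ |
| Excess risk without a proxy | $\tilde O(\epsilon^{-(D'+2)})$ | $\Theta(\epsilon^{-(D'+2)/2})$ |

At fixed accuracy and fixed $p>1$, the bound (2) is polynomial in $D$, whereas (1) contains $D^{D/2}$. For $p=1$ we have $\psi_D=1$, so exponentially many comparisons are necessary for small error.

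Theorem 5 concerns guarantees that are uniform over instances, and its hard reference policy depends on $\tilde n$. It shows that Conditions 1–4 do not determine how much proxy data is enough. Under Conditions 5–7, Theorem 6 gives the answer: to reach excess risk $\epsilon$, the proxy must be learned to squared Hellinger error of order $\epsilon/(L^2+\kappa)$.

## 6 Related Work

**Preference learning with proxies.** The model, Conditions 1–4 and the two-stage adapter approach are due to Zhu et al. (2025). Wang, Zhou and Ying (2026) obtain minimax rates for transferring Bradley–Terry scores from machine judges to humans. They rank finitely many items using a shared linear subspace, whereas we learn a prompt-dependent policy through a nonlinear correction. Wills et al. (2026) give finite-sample DPO bounds from a single preference source under misspecification.

**Nonparametric rates.** In fixed dimension, the exponents $1/D$ and $2/(D+2)$ are classical for scalar Lipschitz functions (Dudley, 1969; Stone, 1982). We use Dudley's chaining, the coding argument of Kolmogorov and Tikhomirov (1959), net estimators (see Yang and Barron, 1999), and the methods of Assouad and Fano (see Tsybakov, 2009). The form of $\psi_D$ comes from the entropy numbers of Schütt (1984). Bizeul and Klartag (2025) obtain polynomial dimension dependence at fixed accuracy for Lipschitz regression under Gaussian design. Our bounds cover arbitrary prompt distributions and vector-valued adapters observed through comparisons. Our hard adapters must also be injective self-maps of the proxy's image.

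**Suboptimality of empirical risk minimisation.** This phenomenon goes back to Birgé and Massart (1993); see also Kur, Rakhlin and Guntuboyina (2020). The recent preprint arXiv:2612.35456 studies it for least squares in convex and Lipschitz regression. Theorem 3 gives its exact size for DPO over adapters, with constants independent of the dimension.

**Transfer through an unknown link.** Reeve, Cannings and Samworth (2021) relate source and target classifiers by unknown scalar transfer functions, and Kwon and Ham (2026) study transfer from black-box predictors. Our class $\mathfrak J_\eta$ follows the structure-agnostic formulation of Balakrishnan, Kennedy and Wasserman (2023). In our problem the proxy also supplies the set of possible outputs, which is the source of the term $\kappa\eta^2$.

## 7 Conclusion

We have determined the worst-case sample complexity of adapting a proxy policy when the proxy is known, absent or estimated. A known proxy reduces the exponent from $(D'+2)/2$ to $(D+2)/2$. An estimated proxy retains this gain, up to a logarithm, if it is accurate enough, its distinctions are observable, and it covers the true policy's outputs.

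Some limitations remain. We have not optimised the dependence on $B,C,\beta$, and the constants in Lemma 1 can be exponential in $C$ and $C/\beta$. The net in Theorem 4 is too large to enumerate in practice. For $D\le2$, we bound the uniform generalisation error only from above (Appendix B).

## A Proofs of Lemma 1 and Theorem 2

**Proof of Lemma 1.** Given $(x,y_1,y_2)$, regard the expected loss as a function of $u_\pi\in[-2C,2C]$. It is stationary at $u_{\pi^\dagger}$, and its second derivative lies in $[\sigma'(2C),1/4]$. This gives the first equivalence.

Now fix $x$ and put $f=\log(\pi(x)/\pi^\dagger(x))$, so that $|f|\le2C/\beta$. Then

$$\mathbb E[(u_\pi-u_{\pi^\dagger})^2\mid x]=2\beta^2\operatorname{Var}_{\pi_{\rm ref}}f\asymp\operatorname{Var}_{\pi^\dagger}e^f=\mathbb E_{\pi^\dagger}(e^f-1)^2.$$

For the middle step, write each variance as half the mean squared difference of two independent copies. Then use $|\log(\pi^\dagger/\pi_{\rm ref})|\le C/\beta$ and the fact that $\exp$ is bi-Lipschitz on bounded intervals.

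On a bounded interval, $(e^f-1)^2$ is comparable to both $(e^{f/2}-1)^2$ and $fe^f-e^f+1$. Their $\pi^\dagger(x)$-means are $h^2(\pi(x),\pi^\dagger(x))$ and $\mathrm{KL}(\pi(x)\|\pi^\dagger(x))$. Finally, $V(\pi^\dagger)-V(\pi)=\beta\,\mathbb E_x\mathrm{KL}(\pi(x)\|\pi^\dagger(x))$. ∎

**Lemma 7 (Finite classes).** *If $\hat\pi$ minimises $\hat R_n$ over a finite $\mathcal F\subset\mathring\Pi$, then $\mathbb E\,\mathcal E(\hat\pi)\lesssim\min_{\mathcal F}\mathcal E+\log(2|\mathcal F|)/n$.*

*Proof.* Let $W_\pi=\ell_\pi-\ell_{\pi^\dagger}$, with sample mean $\bar W_\pi$. We have $|W_\pi|\le|u_\pi-u_{\pi^\dagger}|\le4C$, so $\mathbb EW_\pi^2\lesssim\mathcal E(\pi)$ by Lemma 1. Bernstein's inequality and a union bound give, with probability at least $1-\omega$,

$$|\bar W_\pi-\mathcal E(\pi)|\le\tfrac12\mathcal E(\pi)+s\quad\text{for all }\pi\in\mathcal F,\qquad s\lesssim\frac{\log(2|\mathcal F|/\omega)}n.$$

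On this event, $\mathcal E(\hat\pi)\le2\bar W_{\hat\pi}+2s\le2\bar W_\pi+2s\le3\mathcal E(\pi)+4s$ for every $\pi\in\mathcal F$. Integrate the tail. ∎

**Proof of Theorem 2.** There are at most $(m')^m$ relabellings, so by Lemmas 1 and 7 it suffices to find one close to $\pi^\dagger$.

For each cell, draw a representative from $p_{\mathcal X}$ conditioned on that cell. Assign to the cell the codeword nearest to the value of $\pi^\dagger$ at its representative. Draw $X\sim p_{\mathcal X}$ independently, and let $X'$ be the representative of its cell. Then $X'\sim p_{\mathcal X}$ and $\bar\pi_m(X')=\bar\pi_m(X)$. Condition 5 and the triangle inequality give

$$\big(\mathbb E\,h^2(\pi^\dagger(X),\pi^\dagger(X'))\big)^{1/2}\le2LH(\bar\pi_m,\tilde\pi).$$

Condition 6 gives

$$\mathbb E\,h^2(\pi^\dagger(X'),Q)\le\kappa\,\mathbb E\,h^2(\tilde\pi(X),Q)\le\kappa H^2(\bar\pi_{m'},\tilde\pi).$$

The nearest-point step at most doubles the distance to $\pi^\dagger(x)$, because $\pi^\dagger(x)$ belongs to the set being projected onto. Hence some choice of representatives yields a relabelling $\pi$ with

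$$H(\pi,\pi^\dagger)\le4LH(\bar\pi_m,\tilde\pi)+2\sqrt\kappa\,H(\bar\pi_{m'},\tilde\pi).\qquad∎$$

## B Covering numbers

All constants in this appendix are absolute. Write $\psi=\psi_D$ and $\rho(t)=\psi(t)t^{-1/D}$. Let $N(\delta)$ be the least number of closed $\delta$-balls centred in $\Delta^D$ that cover it. The next lemma is a version of Schütt's estimate, which we prove to make its uniformity in $p$ explicit.

**Lemma 8 (The simplex).** *There are constants $K_1$ and $0<c_1\le1$ such that, for $1\le s\le t$:*

*(a) $1/k(t)\le\psi(t)\le\psi(s)\le(k(t)/k(s))^2\psi(t)$, and $k(t)/k(s)\le1+\log(t/s)$.*

*(b) $N(K_1\rho(t))\le t$.*

*(c) Any cover of $\Delta^D$ by balls of radius $c_1\rho(t)$, with arbitrary centres, has more than $t$ members. In particular, $\Delta^D$ contains more than $t$ points at mutual distances exceeding $c_1\rho(t)$.*

*Proof.* Write $k=k(t)$, $w=\log(eD/k)\ge1$, $\mu=k/w\le k$ and $\bar\mu=\max\{1,\mu\}$. Thus $\psi(t)=\bar\mu^{-\alpha}$. Since $\log(eD/\mu)=w+\log w$,

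$$k\le\mu\log(eD/\mu)\le2k.\tag{3}$$

**(a)** We have $\bar\mu\le k$, and $\mu$ increases with $k$. With $q=k(t)/k(s)$, we have $\mu(t)/\mu(s)=q(1+(\log q)/w)\le q^2$. Finally, $k(t)\le k(s)+\log(t/s)$ and $k(s)\ge1$.

**(b)** Round the coordinates of a point of $\Delta^D$ up or down to multiples of $1/m$, preserving their sum. The error is at most $1/m$ in $\ell_\infty$ and at most $2\min\{m,D\}/m$ in $\ell_1$. By interpolation,

$$N\big(2\min\{m,D\}^{1/p}/m\big)\le\binom{m+D}{D}.\tag{4}$$

If $t\ge(2e)^D$, then $\psi(t)=D^{-\alpha}$. Take $m=\lfloor Dt^{1/D}/(2e)\rfloor\ge D$. The count in (4) is at most $(2em/D)^D\le t$, and the radius is at most $8e\rho(t)$.

If $t<(2e)^D$, then $\rho(t)\ge\psi(t)/(2e)$, so a radius of order $\psi(t)$ suffices. When $\mu\le100$, use one ball of radius $2$. Otherwise take $m=\lfloor\mu/100\rfloor$. The radius is at most $400\psi(t)$. By (3), the logarithm of the count is at most

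$$m\log(2eD/m)\le(2+\log200)k/100\le k-1\le\log t.$$

**(c)** Deleting one coordinate maps $\Delta^D$ onto a set of volume $1/D!$. It maps a $\delta$-ball into an $\ell_1$ ball of volume $(2D^\alpha\delta)^D/D!$. A cover by at most $t$ balls therefore needs $\delta\ge\frac12D^{-\alpha}t^{-1/D}$. This settles the case $\bar\mu\ge D/1100$.

Otherwise $k<D$, so $k=\log(et)$. Put $m=\lceil4\bar\mu\rceil\le5\bar\mu$. A random $m$-subset of $\{1,\dots,D\}$ shares at least $m/2$ elements with a fixed one with probability at most $2^m(m/D)^{m/2}$. Greedy selection thus gives at least $(D/(4m))^{m/2}$ subsets with pairwise intersections smaller than $m/2$. Their normalised indicator vectors are at distance at least $m^{-\alpha}\ge\rho(t)/5$. Since $D/\bar\mu>400e$, (3) gives

$$\frac m2\log\frac D{4m}\ge2\bar\mu\log\frac D{20\bar\mu}\ge\bar\mu\log\frac{eD}{\bar\mu}\ge k>\log t.$$

This proves the covering claim. The packing claim follows because a maximal separated set is a cover. ∎

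**Lemma 9 (Adapters).** *For $t\ge1$, every family of $L$-Lipschitz maps $\Delta^D\to\Delta^D$ contains a net, in the uniform metric, of radius $4K_1L\rho(t)$ and log-cardinality at most $4t\,k(t)$.*

*Proof.* Put $\delta=K_1\rho(t)$ and take a $\delta$-net of $\Delta^D$ with $N\le t$ nodes. Join nodes at distance at most $2\delta$. The graph is connected because $\Delta^D$ is, so it has a spanning tree.

Let $W\subset\Delta^D$ be a maximal set with mutual distances exceeding $L\delta$. Then $|W|\le N$, since $L\ge2$. Encode a map by rounding its value at each node to a nearest point of $W$. Maps with the same code are uniformly within $4L\delta$.

The symbols at adjacent nodes are also within $4L\delta$. A ball of that radius contains at most $9^D$ points of $W$, by comparing volumes in the affine hull of $\Delta^D$. Counting along the tree gives at most $N\min\{N,9^D\}^{N-1}\le e^{4tk(t)}$ codes. Keep one member of the family for each code that occurs. ∎

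**Lemma 10 (Chaining).** *Let $D\ge3$, and let $P_n$ be the empirical measure of $n$ independent draws of $Z$ from a law $P$. Let $f(Z,v)$ be bounded and $\Lambda$-Lipschitz in $v\in\Delta^D$. Put $X_g=(P_n-P)f(Z,g(\tau(x)))$. For a fixed $L$-Lipschitz adapter $g_0$,*

$$\mathbb E\sup_g|X_g-X_{g_0}|\le K_2\Lambda\,\mathsf U_D(n),$$

*where the supremum is over all $L$-Lipschitz adapters and $K_2$ is absolute.*

*Proof.* The supremum is at most $4\Lambda$, so it suffices to prove a bound of order $\Lambda L\rho(n)$.

Choose $J\ge0$ with $2^J\le n/k(n)<2^{J+1}$. Approximate $g$ successively by $g_0$ and by its nearest points in the nets of Lemma 9 for $t=2^j$, $0\le j\le J$. At level $j$ there are at most $\exp(8\cdot2^jk(n))$ possible links. Each has length $\lesssim L\rho(2^j)$, by Lemma 8(a) and $\rho(1)=1$. Hoeffding's maximal inequality gives

$$\mathbb E\sup_g|X_g-X_{g_0}|\lesssim\Lambda L\Big(\rho(2^J)+\sum_{j=0}^J\rho(2^j)\sqrt{2^jk(n)/n}\Big).\tag{5}$$

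By Lemma 8(a), $\rho(2^{J-i})\le(1+i)^22^{i/D}\rho(2^J)$. The sum is therefore at most $\rho(2^J)\sum_{i\ge0}(1+i)^22^{-i/6}\lesssim\rho(2^J)$.

Finally, $k(n/k(n))\ge k(n)/2$ because $\lambda-\log\lambda\ge\lambda/2$ for $\lambda=\log(en)$. Also $k(n)^{1/D}\le D^{1/D}<2$. Lemma 8(a) now gives $\rho(2^J)\lesssim\rho(n/k(n))\lesssim\rho(n)$. ∎

Inequality (5) also holds for $D\le2$, where $\psi\asymp k\asymp1$. It gives order $\Lambda Ln^{-1/2}$ for $D=1$ and $\Lambda Ln^{-1/2}\log(en)$ for $D=2$.

## C Tools for the lower bounds

Write points of $\Delta^D$ as $v=(v_0,\dots,v_D)$ and its vertices as $\mathbf e_i$. Put $\mathbf e=\mathbf e_1-\mathbf e_0$, so $\|\mathbf e\|_p\le2$. Let $[a]_b^c$ denote $a$ clipped to $[b,c]$.

We use McShane's (1934) theorem: a real Lipschitz function on a subset of a metric space extends to the whole space with the same constant. Our instances have finitely many prompts. They can be realised on token sequences by splitting prompts or completions into identical copies that share the original probability.

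**Lemma 11 (A decoder with rare completions).** *Let $F:\Delta^D\to[-1,1]$ be $1$-Lipschitz, let $0<\zeta\le1/2$, and put $\theta=\min\{1,B,C\}/2$. There are a prompt-independent reference distribution $\nu$ and a decoder $\Phi$ with these properties:*

*(a) $\theta\|v-v'\|_p\le d(\Phi(v),\Phi(v'))\le B\|v-v'\|_p$ and $d(\Phi(v),\nu)\le C$.*

*(b) Two common completions $\pm1$ have reference probability $(1-\zeta)/2$ each. On them, $\Phi(v)$ has reward difference $\theta(y_1-y_2)F(v)$.*

*(c) $|F(v)-F(v')|\lesssim h(\Phi(v),\Phi(v'))\lesssim\|v-v'\|_p$.*

*Proof.* Index the remaining, *rare*, completions by a countable dense subset of the unit ball of the norm dual to $\ell_p$. Give them positive probabilities summing to $\zeta$. Set $f_v(\pm1)=\pm F(v)$, and $f_v(w)=\langle w,v\rangle$ for rare $w$. Let $\Phi(v)\propto\nu\,e^{\theta f_v/\beta}$. This gives (b).

We have $\|f_v\|_\infty\le1$, and $f_v-f_{v'}$ has supremum $\|v-v'\|_p$ and infimum $-\|v-v'\|_p$. Normalisation shifts each of $\theta f_v$ and $\theta(f_v-f_{v'})$ by a constant no larger than its supremum norm. This gives (a).

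For (c), apply Lemma 1 with a single prompt. The two reward differences always differ by at most $2\theta\|v-v'\|_p$. With probability at least $1/8$ they differ by exactly $2\theta|F(v)-F(v')|$. ∎

With this decoder, an instance belongs to $\mathfrak I_D$ whenever $g^\dagger$ is $L$-Lipschitz and permutes $\tau(\mathcal X)$.

**Lemma 12 (Assouad's method).** *Let $\pi_z\in\mathring\Pi$, $z\in\{\pm1\}^M$, be candidate true policies with common $p_{\mathcal X}$ and $\pi_{\rm ref}$. Suppose that:*

- *There are $M$ disjoint blocks in $\mathcal X\times\mathcal Y$. On block $j$, $\pi_z$ depends only on $z_j$, and outside the blocks it does not depend on $z$.*
- *$H^2(\pi_z,\pi_{z'})\asymp s^2/M$ whenever $z,z'$ differ in one sign.*
- *Given $z$, the learner's side information is independent of the true sample. Changing one sign changes its law by at most $1/4$ in total variation.*

*If $ns^2/M$ is below a sufficiently small constant, every learner has $\max_z\mathbb E_z\,\mathcal E(\hat\pi)\gtrsim s^2$.*

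*Proof.* The KL divergence between single comparisons from $\pi_z$ and $\pi_{z'}$ is an excess risk. For neighbours it is $\lesssim s^2/M$, by Lemma 1. By Pinsker's inequality, their complete observations are within $1/2$ in total variation. Under uniform $z$, any estimate of $z_j$ therefore errs with probability at least $1/4$.

Estimate $z_j$ by the sign whose policy is closer to $\hat\pi$, using the part of the sum $H^2$ over block $j$. By the triangle inequality, an error forces that block to contribute $\gtrsim s^2/M$ to $H^2(\hat\pi,\pi_z)$. Sum over blocks and apply Lemma 1. ∎

## D Proof of Theorem 3

Since $\mathcal E(\hat\pi_{\rm ERM})\le2\sup_\Pi|R-\hat R_n|$, it suffices to bound the deviation from above and the excess risk from below.

**Step 1. The upper bound.** The loss is $2B$-Lipschitz in the adapter's output. On $\mathring\Pi$ it takes values in an interval of length $2C$. Lemma 10 with $g_0=g^\dagger$ gives

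$$\mathbb E\sup_\Pi|R-\hat R_n|\le2K_2B\,\mathsf U_D(n)+C/\sqrt n.$$

This is $\lesssim\mathsf U_D(n)$, since $\rho(n)\ge n^{-1/3}/\log(en)\gtrsim n^{-1/2}$.

For (2), put $\delta=c_1\epsilon/(8K_2BL)$. Taking $m=\lceil2D^{1/p}/\delta\rceil$ or $m=\lceil(2/\delta)^{1/\alpha}\rceil$ in (4) gives

$$N(\delta)\le\min\big\{(2e+2eD^{-\alpha}/\delta)^D,\ (D+1)^{\lceil(2/\delta)^{1/\alpha}\rceil}\big\}.$$

For a large enough absolute $K$, (2) implies $n\ge N(\delta)$. Hence $c_1\rho(n)\le\delta$ by Lemma 8(c). It also implies $C/\sqrt n\le\epsilon/4$, so the expected deviation is at most $\epsilon/2$. By McDiarmid's inequality, the deviation reaches $\epsilon$ with probability at most $e^{-n\epsilon^2/(8C^2)}\le\omega$.

**Step 2. An instance where fitting noise requires bias.** Now put $\delta=c_1\rho(n)/4$. By Lemma 8(c), the set $\frac34\mathbf e_0+\frac14\Delta^D$ contains $n$ points at mutual distances exceeding $\delta$. Take them as the prompts, with the uniform distribution. Let $\tau$ be the inclusion and $g^\dagger$ the identity. For an absolute $\gamma\le1/8$ chosen below, put

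$$a=\min\{1/50,L\delta/2\}\asymp\mathsf U_D(n),\qquad b=\gamma\sqrt a,$$

$$F=F_1+F_2,\qquad F_1(v)=4b\,[v_1-\tfrac14]_0^{1/4},\qquad F_2(v)=[v_1-\tfrac12]_0^{a}.$$

The function $F$ is $1$-Lipschitz and vanishes at every prompt. Apply Lemma 11 with $\zeta=1/(4n)$.

With probability at least $1/2$, no rare completion is sampled. Condition on this event for the rest of the proof. The samples remain i.i.d. Each $\varepsilon_i=\xi_i(y_{i1}-y_{i2})/2$ is independent of $x_i$, and equals $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$.

Define the gain $\Gamma(g)=(\log2-\hat R_n(\Phi\circ g\circ\tau))/\theta$. The inequalities $w/2-w^2/8\le\log2+\log\sigma(w)\le w/2$ give

$$-\frac{(a+b)^2}{4}\le\Gamma(g)-\frac1n\sum_i\varepsilon_iF(g(x_i))\le0.\tag{6}$$

**Step 3. Some adapter gains order $a$.** Put $S_x=\sum_{i:x_i=x}\varepsilon_i$ and $f(x)=\frac12+a\mathbf 1\{S_x>0\}$. Extend $f$ to $\Delta^D$ with Lipschitz constant $a/\delta$, and clip it to $[0,1]$. Then $g^*=\mathbf e_0+f\mathbf e$ is an $L$-Lipschitz adapter, and $F(g^*(x))=b+a\mathbf 1\{S_x>0\}$.

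Considering the event that $x$ is sampled exactly once gives $\mathbb E(S_x)_+\ge\frac14(1-1/n)^{n-1}\ge1/11$. Also $(a+b)^2/4\le a(a+\gamma^2)/2\le a/50$. By (6),

$$\mathbb E\,\Gamma(g^*)\ge a/11-a/50\ge a/15.$$

**Step 4. Every minimiser is biased on many prompts.** Let $\hat g$ be the adapter of $\hat\pi_{\rm ERM}$, and put $E=\{x:\hat g(x)_1>1/2\}$. Since $\Gamma(\hat g)\ge\Gamma(g^*)$, (6) gives

$$\frac a{15}\le\mathbb E\sup_g\frac1n\sum_i\varepsilon_iF_1(g(x_i))+a\,\mathbb EP_n(E).$$

By Lemma 10 with $g_0$ the identity, the first term is at most $4K_2b\,\mathsf U_D(n)$. This is at most an absolute constant times $\gamma a$. Choose $\gamma$ to make it at most $a/30$. Then $\mathbb EP_n(E)\ge1/30$.

We have $P_n(E)^2\le|E|\sum_xP_n(x)^2$ and $\mathbb E\sum_xP_n(x)^2\le2/n$. The Cauchy–Schwarz inequality therefore gives $\mathbb E|E|/n\ge1/1800$. On $E$ we have $F(\hat g(x))\ge b$, whereas $F(g^\dagger(x))=0$. Lemmas 1 and 11(c) yield $\mathbb E\,\mathcal E(\hat\pi_{\rm ERM})\gtrsim b^2\asymp\mathsf U_D(n)$. Removing the conditioning costs a factor of at most two. ∎

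## E Proofs of Theorems 4 and 5

Put $T=nL^2$, $t_*=T^{D/(D+2)}$ and $\delta_*=\psi(T)T^{-1/(D+2)}$. Then

$$\mathsf M_D(n)=\min\{1,L^2\delta_*^2\},\qquad\delta_*\le\rho(t_*),\qquad nL^2\delta_*^2=\psi(T)^2t_*\le t_*.\tag{7}$$

### E.1 Proof of Theorem 4

**Step 1. The upper bound.** Write $k=k(T)$ and take $t=\max\{1,t_*/k^3\}$. Apply Lemma 9 to the adapters that define $\Pi$, and minimise $\hat R_n$ over the resulting net. Lemmas 1 and 7 give

$$\mathbb E\,\mathcal E(\hat\pi)\lesssim L^2\rho(t)^2+tk/n.$$

Let $\lambda=\log(eT)$. We have $\log(et)\ge\max\{1,\lambda/3-3\log\lambda\}\gtrsim\lambda$. Thus $k(t)\gtrsim k$, and Lemma 8(a) gives $\psi(t)\lesssim\psi(T)$. Also $t^{-1/D}\le D^{3/D}T^{-1/(D+2)}$. Hence $\rho(t)\lesssim\delta_*$.

Next, $k^3\le\lambda^3\lesssim T^{1/3}\le t_*$, so $t\lesssim t_*/k^3$. Using $1/k\le\psi(T)$ and (7), we obtain $tk/n\lesssim\psi(T)^2t_*/n=L^2\delta_*^2$. Since $\mathcal E\le2C$ always, the risk is $\lesssim\mathsf M_D(n)$.

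**Step 2. A separated family of pairs.** Put $\delta=c_1\delta_*/2$ and $s=\gamma\min\{1,L\delta\}$, where $\gamma\le1/6$ is a small constant. Let $U=\frac12\mathbf e_0+\frac12\Delta^D$. Choose a maximal family of pairs $\{v^j,v^j+s\mathbf e\}$, $1\le j\le M$, with $v^j\in U$ and with distinct pairs at distance greater than $\delta$.

By maximality, the $\delta$-balls around the points $v^j$ and $v^j\pm s\mathbf e$ cover $U$. Lemma 8(c) and (7) give $3M>t_*$. Take the $2M$ points in the pairs as uniformly distributed prompts, and let $\tau$ be the inclusion. Apply Lemma 11 with $F(v)=v_1$ and $\zeta=1/2$.

**Step 3. Swapping pairs is an admissible adaptation.** For $z\in\{\pm1\}^M$, let $g_z$ swap pair $j$ if $z_j=1$ and fix it otherwise. Write $g_z(v)=v+f(v)\mathbf e$, where $f\in\{0,\pm s\}$. Comparing points within a pair and across pairs gives

$$\|\mathbf e\|_p\operatorname{Lip}(f)\le\max\{2,4s/\delta\}\le\max\{2,2L/3\}\le L-1.$$

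Extend $f$ to $\Delta^D$ and clip it to $[-v_1,v_0]$. Clipping leaves its values on the prompts unchanged. It also preserves the displayed bound, because the endpoints are $1$-Lipschitz. So $g_z$ extends to an $L$-Lipschitz self-map of $\Delta^D$ that permutes the prompts. These instances lie in $\mathfrak I_D$ and all have the same $\Phi$ and $\tau$.

**Step 4. Testing.** Use the pairs as blocks. By Lemma 11(c), changing one sign moves the policy by $H^2\asymp s^2/M$. By (7), $ns^2/M\le3\gamma^2$. For small $\gamma$, Lemma 12 gives risk $\gtrsim s^2\asymp\mathsf M_D(n)$. ∎

### E.2 Proof of Theorem 5

In this proof, define $k,\psi,\rho,t_*,\delta_*$ with $D'$ in place of $D$.

**Step 1. The upper bound.** Ignore the proxy data and regard $\Delta^D$ as a face of $\Delta^{D'}$. Apply Step 1 of Appendix E.1 to the $L$-Lipschitz maps $\Delta^{D'}\to\Delta^D$ whose decoded policies lie in $\mathring\Pi$.

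**Step 2. A proxy that is informative only on rare completions.** Apply Lemma 8(c) at $4t_*$, together with Lemma 8(a) and (7). This gives $M+3$ points of $\Delta^{D'}$, with $M\ge t_*$, at mutual distances exceeding $\delta=c\delta_*$ for an absolute $0<c\le1$. Take them as uniformly distributed prompts. Put $s=\gamma\min\{1,L\delta\}$ with $\gamma\le1/4$.

Given $z\in\{\pm1\}^M$, set $w_z=s(1+z_j)/2$ on prompt $j\le M$. On the last three prompts set $w_z=0,s,2s$. Extend $w_z$ with Lipschitz constant $2s/\delta\le L/2$, and clip it to $[0,2s]$. Define

$$\tau_z=\mathbf e_0+w_z\mathbf e,\qquad g^\dagger(v)=\mathbf e_0+(2s-v_1)_+\,\mathbf e,\qquad F(v)=(v_1-s)_+.$$

Apply Lemma 11 with $\zeta=1/(8\tilde n+8)$. The adapter is $2$-Lipschitz and permutes the three points of $\tau_z(\mathcal X)$. Both $\tau_z$ and $g^\dagger\circ\tau_z=\mathbf e_0+(2s-w_z)\mathbf e$ are $L$-Lipschitz. The instances therefore lie in $\mathfrak I_{D,D'}$.

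**Step 3. Testing.** At every prompt, $F(\tau_z(x))$ is independent of $z$. So the laws of the proxy dataset agree on the event that it contains no rare completion. Their total variation distance is at most $2\tilde n\zeta\le1/4$.

At prompt $j\le M$, however, $F(g^\dagger(\tau_z(x)))=s(1-z_j)/2$. By Lemma 11(c), changing one sign moves the true policy by $H^2\asymp s^2/M$. By (7), $ns^2/M\le\gamma^2$. For small $\gamma$, Lemma 12 gives risk $\gtrsim s^2\asymp\mathsf M_{D'}(n)$. ∎

## F Proof of Theorem 6

Write $\mathsf R=(L^D\log n/n)^{2/(D+2)}$.

**Step 1. The upper bound.** Some policy with at most $m$ values is within $H$-distance $2Am^{-1/D}$ of $\tilde\pi$. This follows from Condition 7 if $m\ge A^D$, and from $h\le\sqrt2$ otherwise. Hence $H(\bar\pi_m,\tilde\pi)\le3\eta+4Am^{-1/D}$.

Take $m=\lceil(nL^2/\log n)^{D/(D+2)}\rceil$ and $m'=n^D$. Theorem 2 and $\kappa\le n$ give

$$\mathbb E\,\mathcal E(\hat\pi)\lesssim_{A,D}(L^2+\kappa)\eta^2+L^2m^{-2/D}+\frac\kappa{n^2}+\frac{m\log n}n\lesssim(L^2+\kappa)\eta^2+\mathsf R.$$

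Also $\mathcal E\le2C$.

**Step 2. Distributions for the lower bounds.** Fix $\vartheta=\min\{1/2,1-e^{-C/\beta}\}$. For $w\in[-1,1]^J$, define

$$q_w(j,\pm)=\frac{1\pm\vartheta w_j}{2J},\qquad|w|^2=\frac1J\sum_{j=1}^Jw_j^2.$$

With reference distribution $q_0$, every policy taking such values lies in $\mathring\Pi$. Bounding the derivative of the square root on $[1/2,3/2]$ gives

$$\frac\vartheta{\sqrt6}|w-w'|\le h(q_w,q_{w'})\le\frac\vartheta{\sqrt2}|w-w'|\le\frac12|w-w'|.$$

Passing from $|\cdot|$ to $h$ thus at most doubles a Lipschitz constant. We describe policies by their parameters $w$. It suffices to prove a separate lower bound for each of the three terms. In Steps 3 and 4 we may assume $\eta>0$, and Condition 7 holds because the proxy takes at most four values.

**Step 3. The term $L^2\eta^2$.** Let $J=1$, $s=\min\{1,L\eta\}/2$ and $s_0=2s/L\le\eta$. Take $M$ blocks of four prompts, with all prompts equally likely. On block $j$, set

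$$\tilde\pi=(z_js_0,-z_js_0,s,-s),\qquad\pi^\dagger=(z_js,-z_js,s_0,-s_0),\qquad\pi_0=(0,0,s,-s).$$

The exchange $\pm s_0\leftrightarrow\pm s$ is $L/2$-Lipschitz and preserves the distribution of outputs. So Conditions 5 and 6 hold. The policy $\pi_0$ does not depend on $z$, and $H(\pi_0,\tilde\pi)\le\eta$. For large $M$, Lemma 12 gives risk $\gtrsim\min\{1,L^2\eta^2\}$.

**Step 4. The term $\kappa\eta^2$.** Take two prompts, with probabilities $\kappa/(1+\kappa)$ and $1/(1+\kappa)$. Put $s=\min\{1,\sqrt\kappa\,\eta\}$. For $z\in\{\pm1\}^J$, set

$$\tilde\pi=(0,sz),\qquad\pi^\dagger=(sz,0),\qquad\pi_0=(0,0).$$

Conditions 5 and 6 hold, and $H^2(\pi_0,\tilde\pi)\le s^2/(1+\kappa)\le\eta^2$. Let block $j$ consist of the first prompt with the completions $(j,\pm)$. Changing one sign moves the true policy by $H^2\asymp s^2/J$. For large $J$, Lemma 12 gives risk $\gtrsim\min\{1,\kappa\eta^2\}$.

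**Step 5. An instance for the term $\mathsf R$.** Put $s=\gamma\sqrt{\mathsf R}$ for a small constant $\gamma$, and let

$$S=\lfloor(2s)^{-D}\rfloor,\qquad G=\max\{1,\lfloor L/(4D)\rfloor\},\qquad M=SG^D.$$

Since $L^D\le\sqrt n$, we have $s^{D+2}\le2\gamma^{D+2}n^{-1/4}$. For all small enough $\gamma$, it follows that $s\le1/2$ and $S\ge119\,n^{1/12}$. Also $G\ge L/(8D)$. Therefore, with a constant independent of $\gamma$,

$$M\log S\gtrsim_D(L/s)^D\log n=\gamma^{-(D+2)}ns^2.\tag{8}$$

Let $J=2^{S+D}$, and let $\chi_1,\dots,\chi_{S+D}\in\{\pm1\}^J$ be the coordinate functions of the discrete cube. They are orthonormal for $|\cdot|$. Take $M$ equally likely prompts $(i,j)\in\{1,\dots,S\}\times\{1,\dots,G\}^D$. Let $\pi_0=\tilde\pi$ have parameters

$$w_{i,j}=s\Big(\chi_i+\frac1{DG}\sum_{l=1}^Dj_l\,\chi_{S+l}\Big).$$

Their Hellinger diameter is at most $s$, so one ball suffices at any radius $\delta\ge s$. For $\delta<s$, partition the range of $j/G$ into $\lceil s/\delta\rceil^D$ cubes, separately for each $i$. This gives a cover by at most $S(2s/\delta)^D\le\delta^{-D}$ balls. Hence Condition 7 holds.

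Distinct parameters are at distance between $s/(DG)$ and $2s$, and they are equidistant if $G=1$. Every permutation of them therefore satisfies Conditions 5 and 6. Let the true parameter at $(i,j)$ be $w_{\varpi_j(i),j}$, where the $\varpi_j$ are independent uniform permutations of $\{1,\dots,S\}$.

**Step 6. Fano's inequality.** Given $\hat\pi$, guess each $\varpi_j(i)$ by the nearest of its $S$ candidate distributions. A wrong guess forces $h(\hat\pi(x),\pi^\dagger(x))\gtrsim s$ at that prompt.

A uniform permutation takes $l$ prescribed values with probability at most $(S-l)!/S!\le(e/S)^l$. Guesses made independently of the permutations are therefore right on at least half the prompts with probability at most $2^M(e/S)^{M/2}\le S^{-M/4}$, using $S\ge119$.

By Lemma 1, any two of the true datasets' laws have KL divergence $\lesssim ns^2$. The mutual information $I$ between the permutations and the data obeys the same bound. Apply the data-processing inequality to their joint law and the product of its marginals. This gives

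$$P(\text{at least half the guesses are right})\le\frac{I+\log2}{(M/4)\log S}.$$

By (8) and $M\ge119$, this is at most $1/2$ for a small $\gamma$ depending only on $D,C,\beta$. Thus $\mathbb E\,H^2(\hat\pi,\pi^\dagger)\gtrsim s^2\asymp_D\mathsf R$, and Lemma 1 completes the proof. ∎
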